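# Minimax Regret of Online LQR Control with Previewed Cost Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear quadratic regulator (LQR) control in which time-varying cost matrices are disclosed only $W$ steps ahead. Chen, Molloy, Summers and Shames bounded the dynamic regret of a prediction-and-tracking policy by a multiple of $\gamma^{2W}\|\bar x_0\|^2$, where $\gamma$ is a Riccati contraction factor. We determine the optimal order. For every controllable system, every nondegenerate range of cost matrices and every initial state, the minimax regret is $\Theta(\rho_\star^{4W}\|A\bar x_0\|^2)$, where $\rho_\star$ is the slowest decay rate of an optimal closed loop. Prediction and tracking attains this order without knowing the range, and no policy does better even if it knows the range. The factor $\gamma$ is never sharp. We also give a frequency-domain bound on $\rho_\star$ and conditions under which it is exact. With random disturbances, we obtain the optimal exponential rate in every dimension and the exact order for scalar systems.

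## 1. Introduction

In many control applications, the prices placed on regulation error and on actuation change over time and can be forecast only a short way ahead. The basic model of this situation is the LQR problem for a controllable system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=\bar x_0, \tag{1}$$

with $x_t,w_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. Over a horizon $T$, the cost is

$$J_T=\sum_{t=0}^{T-2}\big(x_t^{\mathsf T}Q_tx_t+u_t^{\mathsf T}R_tu_t\big)+x_{T-1}^{\mathsf T}Q_{T-1}x_{T-1}. \tag{2}$$

Fix a preview length $0\le W\le T-2$. The information $\mathcal H_t$ at time $t$ consists of $\bar x_0$ and the cost matrices with index at most $t+W$. A *policy* chooses $u_t$ from $\mathcal H_t$, the states observed so far, and possibly an independent random seed. Its dynamic regret is

$$\mathrm{Regret}_T=J_T(\{x_t\},\{u_t\})-J_T(\{x_t^*\},\{u_t^*\}), \tag{3}$$

where $(x_t^*,u_t^*)$ is generated by the optimal feedback law for the whole cost sequence. We ask how small (3) can be made with a given preview.

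### 1.1 Related Works

Zhang et al. (2021) study this problem under the following condition. We call a cost sequence that satisfies it *admissible*.

**Assumption 1.** All matrices in (2) satisfy $0\prec Q_{\min}\preceq Q_t\preceq Q_{\max}$ and $0\prec R_{\min}\preceq R_t\preceq R_{\max}$.

Let $P_{\max}$ be the positive definite solution of the algebraic Riccati equation for $(Q_{\max},R_{\max})$. Put $p=\lambda_{\max}(P_{\max})$ and $q=\lambda_{\min}(Q_{\min})$. For model predictive control (MPC) with terminal weight $P_{\max}$, the regret bound of Zhang et al. has the exponential factor $\max\{\gamma,\sqrt{1-q/p}\}^{2W}$, where

$$\gamma=\frac{\alpha}{\alpha+\beta},\qquad \alpha=\lambda_{\max}(A^{\mathsf T}P_{\max}A),\qquad \beta=q. \tag{4}$$

The closest work is Chen et al. (2023), who introduce a prediction-and-tracking policy that does not use the bounds in Assumption 1. Their main theorem gives regret $O(\gamma^{2W}\|\bar x_0\|^2)$, with $\alpha$ and $\beta$ evaluated along the realized cost sequence. It presupposes that this sequence has largest and smallest elements in the semidefinite order. Neither paper gives a lower bound. A journal version (Chen et al., 2025) adds a deadbeat design of the tracking controller. We had access only to its abstract, so our comparisons refer to the 2023 paper.

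Other exponentially decaying upper bounds for time-varying problems are due to Lin et al. (2021) and Sun and Cantoni (2023). For constant weights, Shi et al. (2023) bound the loss of MPC by the fourth power of a Lyapunov estimate of the closed-loop decay. Our upper bound uses the same classical Riccati difference identity.

The lower bounds that we know of concern additive uncertainty with fixed weights. Li et al. (2019) treat moving targets, and Yu et al. (2020) treat previewed disturbances. Both exhibit particular hard systems. Here the weights themselves are uncertain, and the system and initial state are arbitrary.

### 1.2 Contributions

This paper provides:

- Matching upper and lower regret bounds of order $\rho_\star^{4W}\|A\bar x_0\|^2$, with constants independent of $T$, $W$ and $\bar x_0$;
- A strictly smaller exponential factor than that of Chen et al. (2023), also when their $\gamma$ is computed from the realized costs;
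- Formulas and bounds for $\rho_\star$, with an example showing that constant costs do not determine it; and
- Upper and lower bounds with disturbances, which match in exponential rate for all $n$ and in order for $n=1$.

**Outline.** Section 2 poses the problem and Section 3 states the results. Section 4 works through two examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Problem Formulation

Let $\nu$ be the controllability index, the least integer for which $[B,AB,\dots,A^{\nu-1}B]$ has rank $n$. We impose a nondegeneracy condition.

**Assumption 2.** $A\ne0$ and $Q_{\min}\prec Q_{\max}$.

If $A=0$, the zero input is optimal for all costs. The second condition says that the state weights are uncertain. We allow $R_{\min}=R_{\max}$.

**Problem 1 (Minimax online LQR).** Under Assumptions 1 and 2, find the smallest worst-case regret over admissible sequences that a policy can guarantee, when:

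a) $w_t=0$ for all $t$;

b) the $w_t$ are i.i.d. with mean zero and covariance $W_d\succeq0$.

In case b), and for randomized policies, performance is measured by the expectation of (3), written $\mathrm{ExpectedRegret}_T$. The comparator knows all costs but not the future disturbances, as in the analysis of Chen et al. (2023, Appendix C).

## 3. Approach and Regret Analysis

Put $G_t=BR_t^{-1}B^{\mathsf T}$. The optimal law is $u_t^*=K_tx_t^*$ (Anderson and Moore, 2007), where $P_{T-1}=Q_{T-1}$ and

$$F_t=(I+G_tP_{t+1})^{-1}A,\qquad P_t=Q_t+A^{\mathsf T}P_{t+1}F_t,\qquad K_t=-R_t^{-1}B^{\mathsf T}P_{t+1}F_t. \tag{5}$$

Here $F_t=A+BK_t$. Write $\Phi(t,s)=F_{t-1}\cdots F_s$, with $\Phi(s,s)=I$, and define

$$\sigma_k=\sup\|\Phi(k,0)\|,\qquad \rho_\star=\lim_{k\to\infty}\sigma_k^{1/k}. \tag{6}$$

The supremum is over all horizons $T>k$ and all admissible sequences. Tails of admissible sequences are admissible, so $\|\Phi(s+k,s)\|\le\sigma_k$ and $\sigma_{k+l}\le\sigma_k\sigma_l$. By Fekete's lemma, the limit exists and $\rho_\star^k\le\sigma_k$.

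Our upper bounds concern the following policy of Chen et al. (2023).

**Prediction.** At time $t$, set $s=t+W$ and replace every cost matrix with index above $s$ by $Q_s$ or $R_s$, as appropriate. Let $P_{j|s}$, $K_{j|s}$ and $\Phi_s$ be the quantities above for this sequence. Starting from $x_{0|s}=\bar x_0$, compute

$$u_{j|s}=K_{j|s}x_{j|s}\quad(j\le t),\qquad x_{j+1|s}=Ax_{j|s}+Bu_{j|s}+w_j\quad(j<t).$$

This uses only past disturbances, which can be recovered from (1).

**Prediction Tracking.** For a fixed $K$ with $A+BK$ Schur stable, apply

$$u_t=K(x_t-x_{t|t+W})+u_{t|t+W}. \tag{7}$$

With $r=\lambda_{\min}(R_{\min})$ and $\kappa=\sum_{j\ge0}\|(A+BK)^jB\|$, define

$$C_K=\frac1{4q}\Big(\|Q_{\max}\|\kappa^2+\|R_{\max}\|(1+\kappa\|K\|)^2\Big)\Big(\frac{\|K\|^2}{q}+\frac1r\Big).$$

### 3.1 Regret Analysis for the Disturbance-free Case

The first theorem solves Problem 1a) up to constant factors.

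**Theorem 1 (Main Result).** *Let Assumptions 1 and 2 hold, and let $w_t=0$. Then $0<\rho_\star<1$. There are constants $c,C>0$, depending only on $A$, $B$, the bounds in Assumption 1 and (for $C$) the gain $K$, such that the following hold for all $T$, $W$ and $\bar x_0$.*

*a) For every admissible sequence, policy (7) satisfies*

$$\mathrm{Regret}_T\le C_Kp^2\sum_{t=0}^{T-W-2}\|\Phi_{t+W}(t+W+1,t+1)\|^2\,\|x^*_{t+W+1}\|^2\le C\rho_\star^{4W}\|A\bar x_0\|^2. \tag{8}$$

*b) Let $T\ge W+\nu+2$. For every policy, possibly randomized and with knowledge of the bounds in Assumption 1, some admissible sequence gives*

$$\mathrm{ExpectedRegret}_T\ge c\,\rho_\star^{4W}\|A\bar x_0\|^2. \tag{9}$$

**Proof.** See Appendix A. ∎

**Remark 2.** No polynomial factor in $W$ separates (8) from (9). The reason is that $\sigma_k/\rho_\star^k$ is bounded (Lemma 12). Two slowly decaying optimal trajectories can be joined, losing only a constant factor, by adjusting the single state weight at the junction.

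**Remark 3.** The first inequality in (8) does not use Assumption 2. None of our results requires the cost sequence to have largest or smallest elements.

We next compare with the earlier bounds. Condition (10) below holds for the sequence-dependent $\alpha$ and $\beta$ of Chen et al. (2023, Theorem 1).

**Proposition 4.** *Let Assumption 1 hold and let $w_t=0$. Fix $\alpha,\beta>0$ and put $\gamma=\alpha/(\alpha+\beta)$. There are $\gamma_1<\gamma$ and $C'$, independent of $T$, $W$ and $\bar x_0$, such that policy (7) satisfies*

$$\mathrm{Regret}_T\le C'\gamma_1^{2W}\|A\bar x_0\|^2$$

*for all admissible sequences with*

$$Q_j\succeq\beta I,\qquad A^{\mathsf T}P_jA\preceq\alpha I,\qquad A^{\mathsf T}P_{j|s}A\preceq\alpha I\qquad(1\le j\le s\le T-2). \tag{10}$$

*Moreover, $\rho_\star^2<\gamma$ for the value of $\gamma$ in (4).*

**Proof.** See Appendix B. ∎

It remains to evaluate $\rho_\star$. Define the centres and half-widths

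$$Q_c=\tfrac12(Q_{\max}+Q_{\min}),\qquad Q_h=\tfrac12(Q_{\max}-Q_{\min}),$$

$$U_c=\tfrac12(R_{\min}^{-1}+R_{\max}^{-1}),\qquad U_h=\tfrac12(R_{\min}^{-1}-R_{\max}^{-1}).$$

Let $\rho_c$ be the spectral radius of the infinite-horizon optimal closed loop for the weights $(Q_c,U_c^{-1})$. For $\rho_c<|z|<1$, set

$$L(z)=\begin{pmatrix}Q_c&A^{\mathsf T}-z^{-1}I\\ zI-A&BU_cB^{\mathsf T}\end{pmatrix},\qquad Z=\begin{pmatrix}Q_h^{1/2}&0\\0&BU_h^{1/2}\end{pmatrix},\qquad \Psi(z)=Z^{\mathsf T}L(z)^{-1}Z.$$

With $D_\tau=\mathrm{diag}(I_n,\tau I_m)$, define

$$\chi(\theta)=\inf_{\tau>0}\max_{|z|=\theta}\|D_\tau\Psi(z)D_\tau^{-1}\|,\qquad \bar\rho=\sup\big(\{\rho_c\}\cup\{\theta\in(\rho_c,1):\chi(\theta)\ge1\}\big).$$

**Proposition 5.** *Let Assumptions 1 and 2 hold.*

*a) If $n=1$, then $\rho_\star$ is the root in $(0,1)$ of*

$$\rho+\rho^{-1}=\big(1+A^2+Q_{\min}BR_{\max}^{-1}B^{\mathsf T}\big)/|A|. \tag{11}$$

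*b) In every dimension, $\rho_c\le\rho_\star\le\bar\rho$.*

*c) Suppose that $A$, $B$ and the four bounds each consist of $d$ identical diagonal blocks. The cost matrices themselves may couple the blocks. Then $\rho_\star=\bar\rho$ if $d\ge4$, or if $d\ge2$ and $R_{\min}=R_{\max}$.*

**Proof.** See Appendix C. ∎

### 3.2 Regret Analysis in the Presence of Disturbances

For Problem 1b), Chen et al. (2023) give the upper bound $O(T\gamma^{2W})$. Put $V_w=\operatorname{tr}(AW_dA^{\mathsf T})$.

**Theorem 6.** *Let Assumptions 1 and 2 hold. With constants $c,C>0$ that have the same dependence as in Theorem 1, the following hold.*

*a) For every admissible sequence, policy (7) satisfies*

$$\mathrm{ExpectedRegret}_T\le C\rho_\star^{4W}\big(\|A\bar x_0\|^2+TV_w\big).$$

*b) If $T\ge W+\nu+2$, then for every policy some admissible sequence gives*

$$\mathrm{ExpectedRegret}_T\ge c\,\rho_\star^{4W}\Big(\|A\bar x_0\|^2+\frac{TV_w}{W+1}\Big).$$

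*c) If $n=1$, then a) holds with $TV_w/(W+1)$ in place of $TV_w$. Hence b) gives the exact minimax order in this case.*

**Proof.** See Appendix D. ∎

**Remark 7.** Let $n=1$. On the constant sequence $(Q_{\min},R_{\max})$, MPC with terminal weight $P_{\max}$ and no disturbance forecast has expected regret $\Omega((T-W-2)\rho_\star^{4W}V_w)$; see Appendix D. For $V_w>0$ and long horizons, its worst-case regret therefore exceeds that of (7) by a factor of order at least $W$.

## 4. Numerical Examples

Both examples are evaluated in closed form.

### 4.1 An Unstable Scalar System

Take $A=2$, $B=1$, $R_t=1$ and $Q_t\in[\varepsilon,1]$, so that $P_{\max}=2+\sqrt5$. For $\varepsilon=0.1$, equations (4) and (11) give $\gamma^2\approx0.988$ and $\rho_\star^4\approx0.055$. The factor $\rho_\star^{4W}$ falls below $10^{-6}$ at $W=5$, whereas $\gamma^{2W}$ needs $W>1100$. As $\varepsilon\to0$, we have $\gamma^2\to1$ and $\rho_\star^4\to1/16$.

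### 4.2 A Planar System with Periodic Costs

Take $A=\frac12I_2$ and $B=I_2$. For any constant weights, the stationary optimal closed loop $\frac12(I+GP)^{-1}$ has spectral radius below $\frac12$. Nevertheless, $\rho_\star$ can be arbitrarily close to one.

Identify $\mathbb R^2$ with $\mathbb C$ and fix $\theta\in(0,1)$. Put $x_t=(i\theta)^t$, $y_t=(1-2i)x_t$ and $u_t=x_{t+1}-\frac12x_t$. The real inner products

$$\langle y_t-\tfrac12y_{t+1},x_t\rangle=(1-\theta)\theta^{2t},\qquad \langle-y_{t+1},u_t\rangle=(1-\theta)\theta^{2t+1}$$

are positive. Hence there are positive definite matrices with $Q_tx_t=y_t-\frac12y_{t+1}$ and $R_tu_t=-y_{t+1}$. They can be chosen with period two, because $x_{t+2}=-\theta^2x_t$. By Lemma 15, $\rho_\star\ge\theta$ for every range that contains them.

## 5. Conclusions and Future Work

Without disturbances, the minimax regret of online LQR control has order $\rho_\star^{4W}\|A\bar x_0\|^2$. Prior knowledge of the cost bounds improves it by at most a constant factor. We have not optimized the constants.

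Two questions remain open. With disturbances and $n\ge2$, our bounds differ by a factor of up to $W+1$. Outside the cases a) and c) of Proposition 5, we have convergent two-sided estimates of $\rho_\star$ (Lemma 12) but no finite formula.

## Appendix A. Proof of Theorem 1

We first establish six lemmas. Write $\|x\|_Q^2=x^{\mathsf T}Qx$. By (5), an undisturbed optimal trajectory $x_t=\Phi(t,0)x_0$ and its costate $y_t=P_tx_t$ satisfy

$$x_{t+1}=Ax_t-G_ty_{t+1},\qquad y_t=Q_tx_t+A^{\mathsf T}y_{t+1}. \tag{12}$$

The first lemma collects standard facts.

**Lemma 8.** *For admissible sequences, $Q_t\preceq P_t\preceq P_{\max}$, and for every vector $v$,*

$$\sigma_k^2\le\frac pq\Big(1-\frac qp\Big)^k,\qquad \sum_{t=s+1}^{T-1}\|\Phi(t,s)v\|^2\le\frac pq\|Av\|^2. \tag{13}$$

*If primes refer to a second cost sequence, then*

$$P_j'-P_j=Q'_j-Q_j+F_j'^{\mathsf T}\big[P'_{j+1}-P_{j+1}-P'_{j+1}(G_j'-G_j)P_{j+1}\big]F_j. \tag{14}$$

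*In particular, if the two sequences agree at stages $s,\dots,t-1$, then*

$$P_s'-P_s=\Phi'(t,s)^{\mathsf T}(P_t'-P_t)\Phi(t,s). \tag{15}$$

*Finally, for every policy with finite expected cost,*

$$\mathrm{ExpectedRegret}_T=\mathbf E\Big[\sum_{t=0}^{T-1}\|x_t-x_t^*\|_{Q_t}^2+\sum_{t=0}^{T-2}\|u_t-u_t^*\|_{R_t}^2\Big]. \tag{16}$$

**Proof.** The bounds on $P_t$ follow by backward induction from

$$\|x\|^2_{P_t}=\min_u\big(\|x\|^2_{Q_t}+\|u\|^2_{R_t}+\|Ax+Bu\|^2_{P_{t+1}}\big).$$

Along an undisturbed optimal trajectory,

$$\|x_{t+1}\|_{P_{t+1}}^2\le\|x_t\|_{P_t}^2-q\|x_t\|^2\le(1-q/p)\|x_t\|_{P_t}^2,$$

which gives the first bound in (13). Multiplied by $q$, the sum in (13) is at most $v^{\mathsf T}(P_s-Q_s)v$. Taking $u=0$ above bounds this by $p\|Av\|^2$.

For (14), use the symmetry of $A^{\mathsf T}P'_{j+1}F'_j$ and the relations $A=(I+G_jP_{j+1})F_j=(I+G'_jP'_{j+1})F'_j$ to write

$$A^{\mathsf T}P'_{j+1}F'_j=F_j'^{\mathsf T}P'_{j+1}(I+G_jP_{j+1})F_j,\qquad A^{\mathsf T}P_{j+1}F_j=F_j'^{\mathsf T}(I+P'_{j+1}G'_j)P_{j+1}F_j.$$

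Subtraction gives (14), and iteration gives (15).

The expected cost is a quadratic functional on the linear space of square-integrable inputs for which $u_t$ depends only on the seed and $w_0,\dots,w_{t-1}$. It is minimized by $u^*$, so its expansion about $u^*$ has no linear term. This is (16). ∎

The next lemma reduces the regret of (7) to errors in the Riccati matrices.

**Lemma 9.** *With or without disturbances, policy (7) satisfies*

$$\mathrm{ExpectedRegret}_T\le C_K\sum_{t=0}^{T-W-2}\mathbf E\|(P_{t+1|t+W}-P_{t+1})F_tx_t^*\|^2.$$

**Proof.** Fix $t$, and let hats denote the prediction made at time $t$. Put $\xi=Ax_t+Bu_t$. By dynamic programming, $(u_j^*)_{j\le t}$ minimizes

$$\mathbf E\Big[\sum_{j\le t}\big(\|x_j\|_{Q_j}^2+\|u_j\|_{R_j}^2\big)+\|\xi\|^2_{P_{t+1}}\Big]$$

over causal inputs. Likewise, $(\hat u_j)_{j\le t}$ minimizes the same expression with $\hat P_{t+1}$ in place of $P_{t+1}$. Subtracting the two stationarity conditions in the direction $\hat u-u^*$ gives

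$$\begin{aligned}
\mathbf E\sum_{j\le t}\big(\|\hat x_j-x_j^*\|_{Q_j}^2+\|\hat u_j-u_j^*\|_{R_j}^2\big)
&=-\mathbf E\Big[\|\hat\xi-\xi^*\|^2_{\hat P_{t+1}}+(\hat\xi-\xi^*)^{\mathsf T}(\hat P_{t+1}-P_{t+1})\xi^*\Big]\\
&\le\frac1{4q}\mathbf E\|(\hat P_{t+1}-P_{t+1})\xi^*\|^2,
\end{aligned}$$

where $\xi^*=F_tx_t^*$ and we used $\hat P_{t+1}\succeq qI$.

Let $f_t=(\hat u_t-u_t^*)-K(\hat x_t-x_t^*)$. Keeping only the term $j=t$ and applying the Cauchy–Schwarz inequality, we obtain

$$\mathbf E\|f_t\|^2\le\frac1{4q}\Big(\frac{\|K\|^2}q+\frac1r\Big)\mathbf E\|(P_{t+1|t+W}-P_{t+1})F_tx_t^*\|^2.$$

The right side vanishes for $t\ge T-W-1$.

The error $e_t=x_t-x_t^*$ satisfies

$$e_0=0,\qquad e_{t+1}=(A+BK)e_t+Bf_t,\qquad u_t-u_t^*=Ke_t+f_t.$$

Young's convolution inequality gives $\|e\|_{\ell^2}\le\kappa\|f\|_{\ell^2}$ and $\|u-u^*\|_{\ell^2}\le(1+\kappa\|K\|)\|f\|_{\ell^2}$. Substituting into (16) proves the lemma. ∎

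Each $F_t$ depends on all later costs, so closed loops cannot be concatenated directly. We separate past from future with the Kalman filter recursion. Let $M_0=I$, $\Gamma_0=0$ and

$$M_{k+1}=A(I+\Gamma_kQ_k)^{-1}M_k,\qquad \Gamma_{k+1}=A(I+\Gamma_kQ_k)^{-1}\Gamma_kA^{\mathsf T}+G_k.$$

Both $M_k$ and $\Gamma_k$ depend only on stages $0,\dots,k-1$. Define

$$g=\|AQ_{\min}^{-1}A^{\mathsf T}+BR_{\min}^{-1}B^{\mathsf T}\|,\qquad \mu=1+gp,\qquad \delta=\lambda_{\min}(Q_h),$$

$$h=\lambda_{\min}\Big(\sum_{j=0}^{\nu-1}\mu^{-j}A^jBR_{\max}^{-1}B^{\mathsf T}(A^{\mathsf T})^j\Big).$$

Assumption 2 gives $\delta>0$, and controllability gives $h>0$.

**Lemma 10.** *We have $G_{k-1}\preceq\Gamma_k\preceq gI$ for $k\ge1$, and $\Gamma_k\succeq hI$ for $k\ge\nu$. Every solution of (12) satisfies $x_k+\Gamma_ky_k=M_kx_0$. Consequently,*

$$\Phi(k,0)=(I+\Gamma_kP_k)^{-1}M_k,\qquad \sqrt{q/p}\,\|\Phi(k,0)v\|\le\|M_kv\|\le\mu\|\Phi(k,0)v\|. \tag{17}$$

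**Proof.** For $\Gamma\succeq0$ and $Q\succ0$, put $Y=Q^{1/2}\Gamma Q^{1/2}$. Then

$$(I+\Gamma Q)^{-1}\Gamma=Q^{-1/2}(I+Y)^{-1}YQ^{-1/2}. \tag{18}$$

This symmetric matrix is bounded above by both $Q^{-1}$ and $\Gamma$, and below by $\Gamma/(1+\|\Gamma\|\|Q\|)$. Hence $\Gamma_{k+1}\preceq gI$ and $\Gamma_{k+1}\succeq\mu^{-1}A\Gamma_kA^{\mathsf T}+G_k$. Iterating the latter inequality gives the lower bounds.

The identity $x_k+\Gamma_ky_k=M_kx_0$ holds at $k=0$. If it holds at $k$, the second equation of (12) gives

$$(I+\Gamma_kQ_k)x_k=M_kx_0-\Gamma_kA^{\mathsf T}y_{k+1}.$$

Substituting for $x_k$ in the first equation of (12) proves it at $k+1$.

Taking $y_k=P_kx_k$ gives the formula in (17). The two inequalities follow from $\|I+\Gamma_kP_k\|\le\mu$ and

$$\|P_k^{1/2}(I+\Gamma_kP_k)x\|=\|(I+P_k^{1/2}\Gamma_kP_k^{1/2})P_k^{1/2}x\|\ge\|P_k^{1/2}x\|.\qquad∎$$

We now show that a single state weight can steer the optimal state. We use an elementary fact:

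$$\text{if } a,b \text{ are real vectors with } \|b\|\le\|a\|, \text{ then } b=\Delta a \text{ for a symmetric } \Delta \text{ with } \|\Delta\|\le1. \tag{19}$$

For $b\ne0$, take $\|b\|/\|a\|$ times a reflection, or the identity, that maps the direction of $a$ to that of $b$.

**Lemma 11.** *Let $0\preceq\Gamma\preceq gI$, and let $S\succeq0$ satisfy $Q_{\max}+S\preceq pI$. For every $X\in\mathbb R^{n\times n}$ and $z\in\mathbb R^n$, there is a $Q$ with $Q_{\min}\preceq Q\preceq Q_{\max}$ such that*

$$\|X(I+\Gamma(Q+S))^{-1}z\|\ge c_0\|X\Gamma\|\|z\|,\qquad c_0=\frac{\delta}{(1+\delta g)\mu^2}.$$

**Proof.** Put

$$P=Q_c+S,\qquad x=(I+\Gamma P)^{-1}z,\qquad \Sigma=(I+\Gamma P)^{-1}\Gamma=\Gamma(I+P\Gamma)^{-1}.$$

Then $\|x\|\ge\|z\|/\mu$ and $\|X\Sigma\|\ge\|X\Gamma\|/\mu$. By (18), $\|\Sigma\|\le g$.

Let $f$ be any vector of norm $\delta\|x\|/(1+\delta g)$. Then

$$\|x-\Sigma f\|\ge\|x\|-g\|f\|=\|f\|/\delta.$$

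By (19), some symmetric $D$ with $\|D\|\le\delta$ satisfies $D(x-\Sigma f)=f$. The matrix $Q=Q_c+D$ lies between $Q_{\min}$ and $Q_{\max}$, and

$$(I+\Gamma(Q+S))(x-\Sigma f)=z-\Gamma f+\Gamma f=z.$$

Choose $f$ along a leading right singular vector of $X\Sigma$. For one of the two signs, $\|Xx-X\Sigma f\|\ge\|X\Sigma\|\|f\|$, which proves the claim. ∎

The next lemma is modelled on the boundedness of normalized products from an irreducible set of matrices (Barabanov, 1988; Kozyakin, 2008). That theory concerns freely chosen factors. Here Lemma 11 takes the place of irreducibility. Let $\sigma_k(v)=\sup\|\Phi(k,0)v\|$, with the supremum as in (6).

**Lemma 12.** *There are $c_1,c_2,C_1>0$ such that, for all $v$, all $k\ge\nu$ and all $l\ge0$,*

$$\sigma_{k+l}(v)\ge c_1\sigma_l\,\sigma_k(v),\qquad \sigma_\nu(v)\ge c_2\|Av\|. \tag{20}$$

*Moreover, $0<\rho_\star<1$, and $\rho_\star^k\le\sigma_k\le C_1\rho_\star^k$ for all $k\ge0$.*

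**Proof.** Take two admissible sequences, marked $'$ and $''$, with horizons exceeding $k$ and $l$ respectively. Follow the first $k$ stages of the former by the whole of the latter. Then replace the state weight at time $k$ by a free matrix $Q$.

Neither $X=\Phi''(l,0)$ nor $S=P_0''-Q_0''$ depends on the replaced weight. The choice $Q=Q_{\max}$ is admissible, so $Q_{\max}+S\preceq pI$. By (17), the joined sequence has

$$\Phi(k+l,0)v=X(I+\Gamma_k'(Q+S))^{-1}M_k'v.$$

Since $\Gamma'_k\succeq hI$, Lemma 11 and (17) provide a $Q$ for which this vector has norm at least

$$c_0h\|X\|\|M'_kv\|\ge c_0h\sqrt{q/p}\,\|\Phi''(l,0)\|\|\Phi'(k,0)v\|.$$

Taking suprema proves the first inequality, with $c_1=c_0h\sqrt{q/p}$.

Next, $AB\ne0$. Otherwise controllability would force $B$ to have rank $n$, and then $A=0$. Hence, for $k\ge1$,

$$\|A\Gamma_k\|\ge\frac{\|A\Gamma_kA^{\mathsf T}\|}{\|A\|}\ge b:=\frac{\|ABR_{\max}^{-1}B^{\mathsf T}A^{\mathsf T}\|}{\|A\|}>0.$$

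We have $M_1v=Av$. For $k=1,\dots,\nu-1$ in turn, apply Lemma 11 with $X=A$ and $S=0$ to choose $Q_k$ so that $\|M_{k+1}v\|\ge c_0b\|M_kv\|$. By (17), the second inequality holds with $c_2=(c_0b)^{\nu-1}/\mu$.

For $k\ge\nu$, the first inequality gives $\sigma_{jk}\ge c_1^{j-1}\sigma_k^j$. Taking $j$th roots and letting $j\to\infty$ yields $\rho_\star^k\ge c_1\sigma_k$. Since $\sigma_\nu\ge c_2\|A\|>0$, we get $\rho_\star>0$. By (13), $\rho_\star<1$ and $\sigma_k\le\sqrt{p/q}$. We may therefore take $C_1=\max\{1/c_1,\sqrt{p/q}\,\rho_\star^{-\nu}\}$. ∎

The last lemma shows that one unseen matrix can move the optimal state by an amount of order $\rho_\star^{2W}$.

**Lemma 13.** *There is $c_4>0$ with the following property. For every $v$ and $W\ge0$, put $N=W+\nu$. One can choose admissible stages $0,\dots,N-1$ so that*

$$\|(\Phi^+(\nu,0)-\Phi^-(\nu,0))v\|\ge c_4\rho_\star^{2W}\|Av\|$$

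*for any two admissible extensions that differ only in having $Q_N^+=Q_{\max}$ and $Q_N^-=Q_{\min}$.*

**Proof.** We may assume $Av\ne0$. By (20), $\sigma_N(v)\ge c_1c_2\rho_\star^W\|Av\|$. Take the first $N$ stages of a sequence that attains at least half of this supremum. These stages fix $M_N$. Applying (17) to that sequence and then to the extensions, we find that $x_j^\pm=\Phi^\pm(j,0)v$ satisfy

$$\|x_N^\pm\|\ge c_3\rho_\star^W\|Av\|,\qquad c_3=\frac{c_1c_2\sqrt{q/p}}{2\mu}.$$

Evaluate the cost of the minus sequence on the optimal trajectory of the plus sequence, and then use (15). This gives

$$2\delta\|x_N^+\|^2\le v^{\mathsf T}(P_0^+-P_0^-)v=(x_\nu^+)^{\mathsf T}(P_\nu^+-P_\nu^-)x_\nu^-.$$

The two sequences share $M_\nu$ and $\Gamma_\nu$. Thus $(I+\Gamma_\nu P_\nu^+)x_\nu^+=(I+\Gamma_\nu P_\nu^-)x_\nu^-$, or equivalently

$$(P_\nu^+-P_\nu^-)x_\nu^-=(\Gamma_\nu^{-1}+P_\nu^+)(x_\nu^--x_\nu^+).$$

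By (13), $\|x_\nu^+\|\le\sqrt{p/q}\,\|Av\|$. Combining these relations,

$$2\delta c_3^2\rho_\star^{2W}\|Av\|^2\le\sqrt{p/q}\,(h^{-1}+p)\,\|Av\|\,\|x_\nu^+-x_\nu^-\|.$$

The claim follows with $c_4=2\delta c_3^2\sqrt{q/p}/(h^{-1}+p)$. ∎

**Proof of Theorem 1.** Lemma 12 gives $0<\rho_\star<1$.

a) Let $s=t+W\le T-2$. The predicted sequence is admissible and agrees with the true one through stage $s$. By (15),

$$P_{t+1|s}-P_{t+1}=\Phi_s(s+1,t+1)^{\mathsf T}(P_{s+1|s}-P_{s+1})\Phi(s+1,t+1). \tag{21}$$

The middle factor has norm at most $p$, so Lemma 9 gives the first inequality in (8). Each summand there is at most $\sigma_W^4\|x_{t+1}^*\|^2$. By (13) and Lemma 12, the second inequality holds with $C=C_KC_1^4p^3/q$.

b) We use Le Cam's two-point argument. Take two sequences from Lemma 13 with $v=\bar x_0$. We may assume that the policy has finite expected cost on both.

At times $t\le\nu-1$, the policy sees only indices up to $N-1$. For each value of its seed, it therefore reaches the same state $x_\nu$ under both sequences. By (16), the average of its two expected regrets is at least

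$$\frac q2\,\mathbf E\big[\|x_\nu-x_\nu^+\|^2+\|x_\nu-x_\nu^-\|^2\big]\ge\frac q4\|x_\nu^+-x_\nu^-\|^2.$$

This proves (9) with $c=qc_4^2/4$. ∎

## Appendix B. Proof of Proposition 4

Call step $j$ *regular* if $Q_j\succeq\beta I$ and $A^{\mathsf T}P_{j+1}A\preceq\alpha I$. At such a step, $S_j=P_j-Q_j$ satisfies

$$S_j\preceq A^{\mathsf T}P_{j+1}A\preceq(\alpha/\beta)Q_j,$$

and hence $S_j\preceq\gamma P_j$. Along an optimal trajectory, $V_j=\|x_j\|_{P_j}^2$ therefore satisfies

$$V_{j+1}=x_j^{\mathsf T}S_jx_j-\|u_j\|^2_{R_j}\le\gamma V_j.$$

Equality requires $u_j=0$ and $S_jx_j=\gamma P_jx_j$. In terms of the costate, these conditions read $B^{\mathsf T}y_{j+1}=0$ and $A^{\mathsf T}y_{j+1}=\gamma y_j$.

Suppose that $x_0\neq0$ and that steps $0,\dots,\nu-1$ are regular. If equality held at all of them, then

$$B^{\mathsf T}(A^{\mathsf T})^iy_\nu=\gamma^iB^{\mathsf T}y_{\nu-i}=0\qquad(0\le i<\nu).$$

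Controllability would give $y_\nu=0$, contradicting $V_\nu=\gamma^\nu V_0>0$. Hence $V_\nu/V_0<\gamma^\nu$.

This ratio is a continuous function of the unit vector $x_0$, the first $\nu$ stages, and $P_\nu$. The data with admissible, regular stages and $Q_{\min}\preceq P_\nu\preceq P_{\max}$ form a compact set. The ratio is therefore at most $\gamma_1^\nu$ for some $\gamma_1\in(0,\gamma)$. Since $V_j$ never increases,

$$\|\Phi(j+k,j)\|^2\le(p/q)\,\gamma_1^{k-\nu}$$

whenever steps $j,\dots,j+k-1$ are regular.

Under (10), every step of both transition matrices in (21) is regular, except possibly the last. That step has norm at most $\sqrt{p/q}$. Hence $\|P_{t+1|t+W}-P_{t+1}\|=O(\gamma_1^W)$, and Lemma 9 and (13) give the regret bound.

For the values in (4), every step of every admissible sequence is regular. Thus $\rho_\star^2\le\gamma_1<\gamma$. ∎

## Appendix C. Proof of Proposition 5

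We need two further lemmas.

**Lemma 14.** *Let $n=1$, and let $\rho\in(0,1)$ solve (11). Put $G_{\min}=BR_{\max}^{-1}B^{\mathsf T}$ and $\epsilon_j=(Q_j-q)+(G_j-G_{\min})\ge0$. There are $C_2,\eta>0$ such that every admissible sequence satisfies*

$$|\Phi(t,s)|\le C_2\,\rho^{t-s}\exp\Big(-\eta\sum_{j=s}^{t-1}\epsilon_j\Big).$$

*If these $\epsilon_j$ all vanish, then $|\Phi(t,s)|\ge\rho^{t-s}/C_2$.*

**Proof.** The sign of $A$ does not affect $|\Phi|$, so assume $A>0$. Equation (11) gives $\rho<\min\{A,1/A\}$ and $(A-\rho)(1-A\rho)=\rho qG_{\min}$. Hence $\omega=G_{\min}/(1-A\rho)$ is positive and satisfies

$$\rho(1+\omega q)=A,\qquad \omega-G_{\min}=\rho A\omega.$$

Along an optimal trajectory with $x_s>0$, put $\psi_j=x_j+\omega y_j$. Then $x_j\le\psi_j\le(1+\omega p)x_j$ and $y_{j+1}\ge qAx_j/\mu$. By (12),

$$\rho\psi_j-\psi_{j+1}=\rho\omega(Q_j-q)x_j+(G_j-G_{\min})y_{j+1}\ge\eta\,\epsilon_j\,\rho\psi_j$$

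for a constant $\eta>0$. Thus $\psi_{j+1}\le\rho e^{-\eta\epsilon_j}\psi_j$, with equality when $\epsilon_j=0$. Both claims follow with $C_2=1+\omega p$. ∎

**Lemma 15.** *Let $0<\theta<1$. Suppose that, for some infinite admissible sequence, (12) has a nonzero solution with $\|x_t\|=\theta^t\|x_0\|$ and $\|y_t\|=\theta^t\|y_0\|$. Then $\rho_\star\ge\theta$.*

**Proof.** If $x_0=0$, then $B^{\mathsf T}y_{t+1}=0$ and $y_t=A^{\mathsf T}y_{t+1}$ for all $t$. Controllability gives $y_\nu=0$, so the solution is zero. Hence $x_0\ne0$.

By (12), $x_t^{\mathsf T}y_t-x_{t+1}^{\mathsf T}y_{t+1}\ge q\|x_t\|^2$. Since $x_t^{\mathsf T}y_t\to0$, it follows that $x_t^{\mathsf T}y_t\ge q\|x_t\|^2$. Lemma 10 now gives

$$\mu\sigma_t\|x_0\|\|y_t\|\ge y_t^{\mathsf T}M_tx_0=y_t^{\mathsf T}(x_t+\Gamma_ty_t)\ge q\|x_t\|^2.$$

So $\sigma_t$ is at least a positive constant times $\theta^t$. ∎

Parts b) and c) apply the scaled small-gain method and its converse by separation (Shamma, 1994; Van Scoy and Lessard, 2019) to the two-point boundary problem (12). Couthures et al. (2026) also treat the weights in the optimality conditions as uncertain operators, for constant weights on a fixed horizon.

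**Proof of Proposition 5.** Part a) follows from Lemma 14.

b) Let $P_c$ and $F_c$ be the stationary Riccati matrix and closed loop for $(Q_c,U_c^{-1})$. For this constant sequence, $\Phi(k,0)\to F_c^k$ as $T\to\infty$. Hence $\rho_\star\ge\rho_c$.

The matrix $L(z)$ is invertible for $\rho_c<|z|<1$. Indeed, if $L(z)(x,y)=0$, the Riccati equation shows that $e=y-zP_cx$ satisfies $F_c^{\mathsf T}e=z^{-1}e$. Thus $e=0$. It follows that $F_cx=zx$, so $x=0$ and $y=0$.

The admissible weights are exactly those of the form

$$Q_t=Q_c+Q_h^{1/2}\Delta_t^QQ_h^{1/2},\qquad R_t^{-1}=U_c+U_h^{1/2}\Delta_t^RU_h^{1/2},$$

with $\Delta_t^Q$ and $\Delta_t^R$ symmetric of norm at most one. Put $\Delta_t=\mathrm{diag}(\Delta_t^Q,\Delta_t^R)$ and $\zeta_t=(x_t,y_{t+1})$. With $\mathsf z$ denoting the forward shift, (12) becomes

$$(L(\mathsf z)\zeta)_t+Z\Delta_tZ^{\mathsf T}\zeta_t=0. \tag{22}$$

Suppose that $\rho_\star>\bar\rho$. Then $\rho_\star\in(\rho_c,1)$ and $\chi(\rho_\star)<1$. For each $k$, choose an optimal trajectory with $\|x_0\|=1$ and $\|x_k\|\ge\rho_\star^k/2$. By Lemma 12,

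$$1/(2C_1)\le\rho_\star^{-t}\|x_t\|\le C_1\qquad(0\le t\le k).$$

Set $\tilde\zeta_t=\rho_\star^{-t}\zeta_t$ for $0\le t<k$. At all other integers, set $\tilde\zeta_t=0$ and $\Delta_t=0$. The operator $\mathcal L=L(\rho_\star\mathsf z)$ has a bounded inverse on $\ell^2(\mathbb Z)$. By (22), the residual

$$f=\mathcal L\tilde\zeta+Z\Delta Z^{\mathsf T}\tilde\zeta$$

is supported on $\{-1,0,k-1,k\}$, and its norm is bounded independently of $k$. We have

$$Z^{\mathsf T}\tilde\zeta=Z^{\mathsf T}\mathcal L^{-1}f-(Z^{\mathsf T}\mathcal L^{-1}Z)\,\Delta Z^{\mathsf T}\tilde\zeta.$$

By Parseval's identity, $\|D_\tau Z^{\mathsf T}\mathcal L^{-1}ZD_\tau^{-1}\|<1$ for some $\tau$. Since $D_\tau$ commutes with $\Delta$, the norm of $Z^{\mathsf T}\tilde\zeta$ is bounded independently of $k$. The same then holds for $\tilde\zeta=\mathcal L^{-1}(f-Z\Delta Z^{\mathsf T}\tilde\zeta)$. This contradicts $\|\tilde\zeta\|_{\ell^2}^2\ge k/(4C_1^2)$.

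c) The values of $\rho_c$ and $\chi$ are the same for one diagonal block as for the full system. Let $\theta\in(\rho_c,1)$ satisfy $\chi(\theta)\ge1$. By b), it suffices to show that $\rho_\star\ge\theta$.

Work first with one block. For $|z|=\theta$ and a complex vector $v=(v^Q,v^R)$, define

$$\phi(z,v)=\big(\|(\Psi(z)v)^Q\|^2-\|v^Q\|^2,\ \|(\Psi(z)v)^R\|^2-\|v^R\|^2\big)\in\mathbb R^2.$$

Let $\mathcal C$ be the convex hull of the values of $\phi$ over $|z|=\theta$ and $\|v\|=1$. This set is compact.

If $\mathcal C$ missed the closed nonnegative quadrant, strict separation would give a linear functional with nonnegative coefficients that is negative on $\mathcal C$. By compactness, both coefficients could be taken positive. This would give $\chi(\theta)<1$.

So $\mathcal C$ meets the quadrant. Moving in the direction $(1,1)$, we reach a boundary point of $\mathcal C$ in the quadrant. In the plane, such a point is a convex combination of at most two values of $\phi$. After rescaling, we obtain $z_1,z_2$ of modulus $\theta$ and $v_1,v_2$, not both zero, with

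$$\phi(z_1,v_1)+\phi(z_2,v_2)\ge0\quad\text{componentwise}. \tag{23}$$

Place the real and imaginary parts of $-z_j^tL(z_j)^{-1}Zv_j$, for $j=1,2$, in four of the $d$ blocks, with zeros elsewhere. Call the resulting real sequence $\zeta_t=(x_t,y_{t+1})$. Form $\tilde v_t$ from $z_j^tv_j$ in the same way. For the full system, $L(\mathsf z)\zeta+Z\tilde v=0$.

By (23), the $Q$ and $R$ components of $\tilde v_t$ are no longer than the corresponding components of $Z^{\mathsf T}\zeta_t$. By (19), $\tilde v_t=\Delta_tZ^{\mathsf T}\zeta_t$ for some $\Delta_t$ of the admissible form. Thus $\zeta$ solves (22), and it is nonzero because $\tilde v$ is. Both $\|x_t\|$ and $\|y_t\|$ are proportional to $\theta^t$, so Lemma 15 gives $\rho_\star\ge\theta$.

If $R_{\min}=R_{\max}$, only the upper left block of $\Psi$ is nonzero. Then $\chi(\theta)\ge1$ gives (23) directly with $v_1^R=0$ and $v_2=0$, and two blocks suffice. ∎

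## Appendix D. Proof of Theorem 6

In this appendix, $C$ denotes a constant that may change from line to line.

a) The disturbances are centred and independent, so

$$\mathbf E\|F_tx_t^*\|^2=\|\Phi(t+1,0)\bar x_0\|^2+\sum_{j=1}^t\mathbf E\|\Phi(t+1,j)w_{j-1}\|^2. \tag{24}$$

By (13), the sum of (24) over $t$ is at most $(p/q)(\|A\bar x_0\|^2+TV_w)$. By (21), $\|P_{t+1|t+W}-P_{t+1}\|\le p\sigma_W^2$. Lemmas 9 and 12 complete the proof.

b) We may assume that the expected costs are finite. The proof of Theorem 1b) still gives the lower bound $(qc_4^2/4)\rho_\star^{4W}\|A\bar x_0\|^2$, because the mean square of the difference between the two optimal states is at least the square of its mean.

For the other term, choose a column $v$ of $W_d^{1/2}$ with $\|Av\|^2\ge V_w/n$. Then $\mathbf E\|Xw_t\|^2\ge\|Xv\|^2$ for every matrix $X$. Put

$$N=W+\nu,\qquad n_b=\lfloor(T-1)/(N+1)\rfloor\ge1,\qquad s_i=1+i(N+1)\quad(0\le i<n_b).$$

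Starting at each $s_i$, place the $N$ stages given by Lemma 13. Choose each $Q_{s_i+N}\in\{Q_{\min},Q_{\max}\}$ by an independent fair coin. Fix the remaining matrices at any admissible values.

Condition on all coins except the $i$th, and write $s=s_i$. The policy's state $x_{s+\nu}$ does not depend on the remaining coin. Averaging over that coin, and then keeping only the contribution of $w_{s-1}$, gives

$$\begin{aligned}
\mathbf E\|x_{s+\nu}-x^*_{s+\nu}\|^2&\ge\tfrac14\mathbf E\|x^{*,+}_{s+\nu}-x^{*,-}_{s+\nu}\|^2\\
&\ge\tfrac14\|(\Phi^+(s+\nu,s)-\Phi^-(s+\nu,s))v\|^2\ge\frac{c_4^2}{4n}\rho_\star^{4W}V_w.
\end{aligned}$$

Sum these estimates in (16), and note that $n_b\ge T/(2(\nu+1)(W+1))$. Some outcome of the coins therefore has expected regret at least a constant times $\rho_\star^{4W}TV_w/(W+1)$. The larger of the two lower bounds is at least half their sum, which proves b).

c) The case $W=0$ is covered by a), so let $W\ge1$. The first term of (24) is treated as in a). The second is at most $W_d\sum_{k\ge1}\sigma_k^2\le CV_w$ for each $t$. It therefore suffices to show that

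$$\Xi:=\sum_{t=0}^{T-W-2}|P_{t+1|t+W}-P_{t+1}|^2\le C\rho_\star^{4W}T/W.$$

Take $\epsilon_j$ from Lemma 14, with $\epsilon_{T-1}=Q_{T-1}-q$, and put $\Lambda_j=\sum_{i=j-W+1}^j\epsilon_i$. Let $s=t+W$. At a stage $j>s$, the true and predicted values of $Q_j$ and $G_j$ differ by at most $\epsilon_j+\epsilon_s$. Iterating (14) gives

$$|P_{s+1|s}-P_{s+1}|\le C\sum_{j=s}^{T-1}\rho_\star^{2(j-s)}\epsilon_j.$$

The left side is at most $p$, so its square obeys a bound of the same form. By (21) and Lemma 14,

$$\Xi\le C\rho_\star^{4W}\sum_{s=W}^{T-2}e^{-4\eta\Lambda_s}\sum_{j=s}^{T-1}\rho_\star^{2(j-s)}\epsilon_j.$$

The $\epsilon_i$ are uniformly bounded, so there is a constant $\eta'\in(0,4\eta]$ with $\rho_\star\le e^{-\eta'\epsilon_i}$ for all $i$. Since $\Lambda_j\le\Lambda_s+\sum_{i=s+1}^j\epsilon_i$, we have $\rho_\star^{j-s}e^{-4\eta\Lambda_s}\le e^{-\eta'\Lambda_j}$. Summing the remaining factor $\rho_\star^{j-s}$ over $s$ yields

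$$\Xi\le C\rho_\star^{4W}\sum_{j=W}^{T-1}\epsilon_je^{-\eta'\Lambda_j}.$$

Split this sum into at most $T/W$ runs of at most $W$ consecutive indices. In a run starting at $j_0$, we have $\Lambda_j\ge\sum_{i=j_0}^j\epsilon_i$. The run therefore contributes at most $\int_0^\infty e^{-\eta'u}\,du=1/\eta'$. This proves c). ∎

**Proof of Remark 7.** Let tildes denote the quantities computed by MPC at a time $t\le T-W-2$. Raising $Q_{t+W+1}$ to $Q_{\max}$ preserves admissibility, so $P_{\max}-P_{t+W+1}\ge2\delta$. The proof of Lemma 14 applies to any terminal weight in $[q,p]$. Together with (15), it gives

$$\tilde P_{t+1}-P_{t+1}\ge2\delta\rho_\star^{2W}/C_2^2.$$

By (5), $|B(\tilde K_t-K_t)|\ge|A|G_{\min}(\tilde P_{t+1}-P_{t+1})/\mu^2$. Completing squares in the Bellman equation shows that the expected regret equals

$$\sum_{t=0}^{T-2}\mathbf E\|(\tilde K_t-K_t)x_t\|^2_{R_t+B^{\mathsf T}P_{t+1}B}.$$

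Since $\mathbf E x_t^2\ge W_d$ for $t\ge1$, each term with $1\le t\le T-W-2$ is at least a constant times $\rho_\star^{4W}V_w$. ∎
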